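# Lossless Kalman Filter Fusion Criteria for Generic Sensor Networks with Transmission Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—In an anti-delay distributed Kalman filter, each sensor estimates the target from the measurements in its buffer, and the local estimates are combined with optimal matrix weights. This paper asks for which delays the fusion is lossless, meaning equal to the delay-free centralized estimate. Two exact answers are given for nondegenerate linear Gaussian systems whose local estimates are conditional means. First, let the measurement noises be correlated across sensors and time. For every arrival pattern and almost every sensor model, the rank of the joint error covariance is a minimum over partitions of the sensors. This yields a necessary and sufficient condition for losslessness, testable in polynomial time. Second, for white independent noises on a tree with constant symmetric link delays, an integer recursion decides losslessness for almost every time-varying model. In both settings, with a $p$-dimensional state, $n\ge\max\{p,2\}$ scalar sensors and a uniform delay, fusion is generically lossless exactly when the delay is less than $p$. An exact example shows that removing the delay of one link can multiply a fused error variance by more than $n/4$.

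## I. Introduction

A sensor network can track a target either by sending all measurements to one filter or by combining local estimates. The standard memoryless rule for the second approach uses the matrix weights of minimum variance [1], [2]. This rule is generally less accurate than the centralized filter, and the gap has been calculated for particular tracking models [3], [4].

Several schemes close the gap by changing what is transmitted or stored. Some use local predictions or feedback [5]–[7], and others use modified local filters or augmented states [8], [9]. Algebraic conditions for distributed and centralized linear fusion to agree in a given model appear in [10].

Yu et al. [11] place the unmodified rule after a network with transmission delays. Their sensors exchange time-stamped data, rerun their filters over a buffer, and submit the results for fusion. The local estimates thus rest on overlapping sets of measurements, and the delays determine the overlaps. The allowable delay in [11] is derived from a bound on the local covariances. This leaves a question about the final output: *which delays leave the fused estimate equal to the centralized one?*

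Overlapping information is also studied in forecast aggregation [12], [13]. The closest result is due to Babichenko and Garber [13]. For a binary event and conditionally independent signals, they show that optimal aggregation is possible when the expert–signal incidence matrix is injective. Their argument uses the additivity of log-likelihoods. With process noise or correlated measurement noise, the weight of a measurement depends on which others the sensor holds, and this additivity is lost.

To our knowledge, no earlier work characterizes the lossless arrival patterns. The contributions are the following.

1. For arbitrary arrival patterns and almost every sensor model with correlated noise, we determine the rank of the joint error covariance and of the fusion loss. This gives exact criteria for both the matrix weights and the cheaper diagonal weights of [11].
2. For the white independent noises of [11], on a tree with constant symmetric link delays, we give an exact criterion for almost every time-varying model.
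3. We find the largest generically lossless uniform delay, also for time-invariant models, and show that faster links can destroy losslessness.

Section II states the problem, and Section III presents two tests. Section IV proves that they decide losslessness. Sections V and VI contain examples and conclusions.

## II. Preliminaries and Notations

### A. Problem statement

Consider sensors $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and the system

$$x_{s+1}=\Phi_sx_s+w_s,\qquad y_s^i=H_s^ix_s+v_s^i, \tag{1}$$

where $x_s\in\mathbb R^p$ and $y^i_s\in\mathbb R^{m_i}$. Measurements are taken at the stamps $s=1,\dots,k$.

**Assumption 1.** Every $\Phi_s$ is invertible. The initial state, the noises $w_s$ and the stacked measurement noise are independent Gaussian vectors with positive definite covariances $P_0$, $Q_s$ and $R$. The noises have mean zero.

In the *correlated class*, $R$ is any positive definite matrix. In the *white class*, used in [11], $R$ is block diagonal with blocks $R^i_s$.

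### B. Buffer patterns and fusion

Let $E$ index all scalar measurements up to time $k$. Sensor $i$ holds a set $Y_i\subseteq E$, which includes its own measurements. The family $(Y_i)$ is the *pattern*, and it is regarded as fixed. It may arise from any graph and any delays, losses or reordering.

Write $x=x_k$. The local estimate and its error are

$$\hat x^i=\mathbb E[x\mid y_e,\ e\in Y_i],\qquad \varepsilon^i=x-\hat x^i .$$

Received data therefore carry unit communication weights. The centralized estimate $\hat x^c$ is that of a virtual sensor $c$ with $Y_c=E$. Put $\mathcal V^+=\mathcal V\cup\{c\}$.

As in [11], the fusion step receives only the $n$ current estimates and forms

$$\hat x^f=\sum_{i\in\mathcal V}\Gamma_i\hat x^i,\qquad \sum_{i\in\mathcal V}\Gamma_i=I, \tag{2}$$

with minimum error covariance $P^f$. The weight formula of [2], [11] inverts the joint covariance $\Xi$ of $\varepsilon^1,\dots,\varepsilon^n$. The optimum exists even if $\Xi$ is singular. Its error $\varepsilon^f$ is the residual of $\varepsilon^1$ after projection onto the span $\mathcal D$ of the components of all $\varepsilon^i-\varepsilon^1$, $i\in\mathcal V$.

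**Definition 1.** The fusion is *lossless* if $\hat x^f=\hat x^c$ almost surely.

The centered components of $x$ and $y$ form a basis of a Euclidean space whose inner product is covariance. For $A\subseteq\mathcal V^+$, let $L(A)$ be the span of the components of $\varepsilon^i$, $i\in A$. Let $r(A)=\dim L(A)$, so that $r(\mathcal V)=\operatorname{rank}\Xi$. Write $P^c=\operatorname{cov}(\varepsilon^c)$.

**Lemma 1.** $\operatorname{rank}(P^f-P^c)=r(\mathcal V^+)-r(\mathcal V)$, and the fusion is lossless exactly when this number is zero.

*Proof.* The error $\varepsilon^c$ is orthogonal to $y$. Hence $P^f-P^c=\operatorname{cov}(\varepsilon^f-\varepsilon^c)$, with kernel $\{a:a^T\varepsilon^f=a^T\varepsilon^c\}$. Every such $a$ satisfies $a^T\varepsilon^c\in L(\mathcal V)$.

Conversely, let $a^T\varepsilon^c=\sum_i a_i^T\varepsilon^i$. Comparing the coefficients of $x$ gives $\sum_i a_i=a$. Thus $a^T\varepsilon^c$ lies in $a^T\varepsilon^1+\mathcal D$ and is orthogonal to $\mathcal D$, so it equals $a^T\varepsilon^f$. The kernel therefore has dimension $\dim(L(\{c\})\cap L(\mathcal V))=p+r(\mathcal V)-r(\mathcal V^+)$. ∎

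"Almost every" and "generic" refer to Lebesgue measure on the stated parameters. We repeatedly use the fact that a matrix of rational functions attains its maximum rank almost everywhere. Any point where its denominators are nonzero gives a lower bound on that rank.

## III. Lossless Fusion Tests

A measurement is *disputed* in a nonempty set $B$ of sensors if some but not all of them hold it. Define

$$\delta(B)=\Big|\bigcup_{i\in B}Y_i\setminus\bigcap_{i\in B}Y_i\Big|,\qquad g(B)=p+\delta(B),$$

$$\rho(A)=\min_{\mathcal P}\sum_{B\in\mathcal P}g(B), \tag{3}$$

where $\mathcal P$ ranges over the partitions of $A$ and $\rho(\emptyset)=0$. For a vector $u$, write $u(B)=\sum_{i\in B}u_i$.

> **Algorithm 1 (correlated class, any pattern)**
>
> **Step 1:** For each of $A=\mathcal V$ and $A=\mathcal V^+$, start from $u=0$. For each $i\in A$ in turn, set $u_i=\min_{i\in B\subseteq A}\,[g(B)-u(B)]$. Record $u(A)$.
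>
> **Step 2:** Accept if the two recorded numbers agree.

The function $\rho$ is the Dilworth truncation of $g$, and Step 1 is the classical greedy method [14]. We include its proof because the second assertion below depends on it.

**Lemma 2.** Let $(Y_i)_{i\in A}$, $A\ne\emptyset$, be any finite family of subsets of a finite set $E$.

1. Step 1 returns $\rho(A)$.
2. If $E\neq\emptyset$, some measurement can be deleted from $E$ and all $Y_i$ so that $\rho(A)$ decreases by at most one.

*Proof.* Let $B\cap B'\ne\emptyset$. A measurement disputed in $B\cup B'$ is disputed in $B$ or $B'$, and one disputed in $B\cap B'$ is disputed in both. Hence

$$g(B\cup B')+g(B\cap B')\le g(B)+g(B'). \tag{4}$$

Call a nonnegative integer vector $u$ *feasible* if $u(B)\le g(B)$ for all nonempty $B\subseteq A$. Call $B$ *tight* if equality holds. Feasibility implies $u(A)\le\rho(A)$. By (4), intersecting tight sets have a tight union, so the maximal tight sets are disjoint.

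Step 1 preserves feasibility and puts every sensor in a tight set. At the end, the maximal tight sets partition $A$, which gives $u(A)=\rho(A)$.

Now lower one positive entry by one. The resulting $u'$ is feasible, and $u'(A)=\rho(A)-1\le p+|E|-1$. Its maximal tight sets $B_1,\dots,B_q$ satisfy

$$\sum_j\delta(B_j)=\sum_ju'(B_j)-qp\le |E|-1,$$

which also holds when $q=0$. Some measurement is therefore disputed in no tight set. Deleting it leaves $g$ unchanged on tight sets and lowers $g$ by at most one elsewhere. Thus $u'$ stays feasible, and the new value of $\rho(A)$ is at least $u'(A)$. ∎

**Remark 1.** By (4), each minimization in Step 1 is a submodular minimization. Algorithm 1 therefore runs in polynomial time [15].

The second test concerns an undirected tree with constant link delays $d_{ij}=d_{ji}$. Let $d\ge1$ be their maximum, and let $k\ge d$. Relabel the stamps $k-d,\dots,k$ as $0,\dots,d$. The *clusters* at stamp $s$ are the components left after deleting the links with $d_{ij}>d-s$. Sensor $i$ holds $y^j_s$ exactly when $i$ and $j$ share a cluster at stamp $s$, and all older measurements are common. This is the pattern produced by the buffered tree recursion of [11] with unit weights.

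The *buffer tree* has a vertex $\alpha=(s,C)$ for each cluster $C$ at each stamp $s$. The children of $\alpha$ are the clusters at stamp $s+1$ contained in $C$. The root $o=(0,\mathcal V)$ has at least two children.

> **Algorithm 2 (white class, tree pattern)**
>
> **Step 1:** Set $\mu_o=p$. For $\alpha=(s,C)\ne o$, set $\mu_\alpha=\min\{p,\sum_{j\in C}m_j\}$.
>
> **Step 2:** At each leaf, set $\kappa(\alpha)=p-\mu_\alpha$. Moving toward the root, set
> $$\kappa(\alpha)=\min\Big\{p,\sum_{\beta\text{ child of }\alpha}\kappa(\beta)\Big\}-\mu_\alpha .$$
>
> **Step 3:** Accept if $\kappa(\alpha)\ge0$ at every vertex.

## IV. Losslessness Analysis

### A. Rank of the joint error covariance

**Theorem 1.** Under Assumption 1, every pattern satisfies $r(A)\le\rho(A)$ for all $A\subseteq\mathcal V^+$. For fixed $P_0,\Phi_s,Q_s$ and almost every $(H,R)$ in the correlated class, equality holds for all $A$.

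*Proof.* The space $L(B)$ lies in the span of $x$ and the measurements held by some member of $B$. It is orthogonal to the measurements held by all members. Hence $r(B)\le g(B)$, and summing over a partition gives $r(A)\le\rho(A)$.

For equality, put $\sigma=\operatorname{cov}(y,x)$ and $\Sigma=\operatorname{cov}(y)$. After centering,

$$\varepsilon^i=x-\sigma_{Y_i}^T\Sigma_{Y_i}^{-1}y_{Y_i}.$$

Thus $r(A)$ is the rank of a matrix that is rational in $(\sigma,\Sigma)$. A measurement row $h^T$ at stamp $s$ contributes the row $h^T\operatorname{cov}(x_s)\Phi_s^T\cdots\Phi_{k-1}^T$ to $\sigma$, and this depends invertibly on $h$. Moreover, $\Sigma-R$ is a polynomial in $H$. So $(H,R)\mapsto(\sigma,\Sigma)$ is polynomial with a polynomial inverse.

It therefore suffices to find, for each family of sets and each nonempty $A$, one positive definite joint covariance of $(x,y)$ with $r(A)=\rho(A)$. We use induction on $|E|$. If $E=\emptyset$, both numbers equal $p$.

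Otherwise, delete a measurement $e$ given by Lemma 2, and mark the reduced quantities with primes. By induction and genericity, one reduced model has $r'=\rho'$ on all subsets of $A$. Put $A_1=\{i\in A:e\in Y_i\}$ and $A_0=A\setminus A_1$.

Restore the measurement as $y_e=t\xi+\zeta$. Here $\xi$ is a scalar variable in the reduced space, to be chosen, and $\zeta$ is independent standard Gaussian noise. Errors in $A_0$ do not change. For $i\in A_1$, let $\xi_i$ be the residual of $\xi$ given the other measurements of sensor $i$. The innovation formula gives

$$\varepsilon^i=\varepsilon'^{\,i}-\frac{t\operatorname{cov}(\varepsilon'^{\,i},\xi)}{1+t^2\operatorname{var}(\xi_i)}\,(t\xi_i+\zeta).$$

For $t\neq0$, dividing every $\zeta$-coordinate by $t$ preserves rank. As $t\to0$, the rescaled errors tend to

$$\tilde\varepsilon^{\,i}=\varepsilon'^{\,i}-\mathbf 1_{\{i\in A_1\}}\operatorname{cov}(\varepsilon'^{\,i},\xi)\,\zeta . \tag{5}$$

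For small $t\ne0$, $r(A)$ is at least the dimension of the span of the components of (5). That span projects onto $L'(A)$, which has dimension $\rho'(A)$. If $\rho'(A)=\rho(A)$, we are done.

The remaining case is $\rho'(A)=\rho(A)-1$. Since $e$ is disputed in neither $A_0$ nor $A_1$,

$$r'(A_0)+r'(A_1)=\rho(A_0)+\rho(A_1)\ge\rho(A)>r'(A).$$

We can thus choose $0\ne\xi\in L'(A_0)\cap L'(A_1)$. Write $\xi=\sum_{A_0}a_i^T\varepsilon'^{\,i}=\sum_{A_1}a_i^T\varepsilon'^{\,i}$. Then

$$\sum_{A_0}a_i^T\tilde\varepsilon^{\,i}-\sum_{A_1}a_i^T\tilde\varepsilon^{\,i}=\operatorname{var}(\xi)\,\zeta .$$

The span contains $\zeta$, so its dimension is $\rho'(A)+1=\rho(A)$. ∎

**Remark 2.** Brakensiek, Gopi and Makam [16, Theorem 1.15] prove a partition formula for intersections of subspaces spanned by generic vectors. Here $L(\{i\})^\perp$ is spanned by the $y_e$ with $e\in Y_i$ and the dual basis vectors $y_e^*$ with $e\notin Y_i$. If these $2|E|$ vectors were unconstrained, their formula would give (3). They are biorthogonal, however, so a separate proof is needed.

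### B. Arbitrary delays with correlated noise

**Theorem 2.** Under Assumption 1, fix any pattern and any $P_0,\Phi_s,Q_s$. For almost every $(H,R)$ in the correlated class, the following hold.

1. $\operatorname{rank}(P^f-P^c)=\rho(\mathcal V^+)-\rho(\mathcal V)$. In particular, Algorithm 1 decides losslessness.
2. The fusion is lossless if and only if some $A\subseteq\mathcal V$ satisfies $\bigcup_{i\in A}Y_i=E$ and
$$\delta(A)-\sum_{B\in\mathcal P}\delta(B)\le p\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }A. \tag{6}$$
3. Optimal diagonal weights are lossless if and only if the condition in part 2 holds with $1$ in place of $p$.
4. $\Xi$ is invertible if and only if $\delta(B)\ge p(|B|-1)$ for every nonempty $B\subseteq\mathcal V$.

*Proof.* Part 1 combines Lemma 1 and Theorem 1.

Condition (6) says that $\rho(A)=g(A)$. If $A$ also covers $E$, then $L(A)$ is the whole orthogonal complement of the measurements common to $A$. This complement contains $L(\{c\})$, so the fusion is lossless.

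Conversely, suppose $\rho(\mathcal V^+)=\rho(\mathcal V)$. In an optimal partition of $\mathcal V^+$, let $A\cup\{c\}$ be the part containing $c$, and let $G$ be the total cost of the other parts. The set $A$ is nonempty, since otherwise $\rho(\mathcal V^+)\ge p+\rho(\mathcal V)$. Then

$$\rho(\mathcal V)\le\rho(A)+G\le g(A)+G\le g(A\cup\{c\})+G=\rho(\mathcal V^+).$$

Equality throughout gives $\rho(A)=g(A)$ and $\delta(A)=\delta(A\cup\{c\})$. The latter means that $A$ covers $E$. This proves part 2.

Diagonal weights fuse each coordinate separately. The preceding proofs apply to a single coordinate of $x$, which gives part 3. Finally, $\rho(\mathcal V)=np$ exactly when $g(B)\ge p|B|$ for all $B$, which gives part 4. ∎

**Remark 3.** Suppose that every sensor holds a measurement that no other sensor holds, as when all links are delayed. Then $A=\mathcal V$ is the only candidate, and $\delta(\mathcal V)\ge n$. With $1$ in place of $p$, the partition into singletons violates (6). So in the correlated class, diagonal weights are generically lossy for every such pattern.

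### C. Tree networks with white noise

The white class has measure zero in the correlated class, so Theorem 2 does not apply to it.

**Theorem 3.** Under Assumption 1, consider the tree pattern of Section III in the white class. For almost every $(P_0,\Phi_s,Q_s,H^i_s,R^i_s)$, the fusion at time $k\ge d$ is lossless if and only if Algorithm 2 accepts.

*Proof.* Let $\bar x$ and $\bar P$ be the common estimate and covariance at stamp $0$. With the other parameters fixed, the Riccati map $P_0\mapsto\bar P$ is a diffeomorphism onto an open set, being composed of invertible congruences, translations and inversions. We may therefore treat $\bar P$ as a free parameter and ignore earlier stamps.

*1) Reduction to a kernel.* Let $y$ stack the measurements at stamps $1,\dots,d$, and let $\nu$ be $y$ minus its prediction from $\bar x$. For $i\in\mathcal V^+$,

$$\hat x^i=\Psi\bar x+G_i\nu,\qquad \Psi=\Phi_{d-1}\cdots\Phi_0 .$$

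Since $\operatorname{cov}(\nu)$ is positive definite, losslessness means that $\sum\Gamma_i=I$ and $\sum\Gamma_iG_i=G_c$ have a common solution. Let $M$ map $(\bar x,y)$ to the stacked local estimates, and let $M_c$ map it to $\hat x^c$. As $\Psi$ is invertible,

$$\text{the fusion is lossless}\iff\ker M\subseteq\ker M_c. \tag{7}$$

Each vertex $\alpha=(s,C)$ has a filtered covariance $P_\alpha$ and information vector $\eta_\alpha=P_\alpha^{-1}\hat x_\alpha$. If $\pi$ is its parent, then

$$\eta_\alpha=T_\alpha\eta_\pi+z_\alpha,\qquad z_\alpha=\sum_{j\in C}(H^j_s)^T(R^j_s)^{-1}y^j_s, \tag{8}$$

where $T_\alpha=(\Phi_{s-1}P_\pi\Phi_{s-1}^T+Q_{s-1})^{-1}\Phi_{s-1}P_\pi$ is invertible. The input $z_\alpha$ ranges over a space $Z_\alpha$ of dimension at most $\mu_\alpha$, with equality almost everywhere. Put $z_o=\eta_o$ and $Z_o=\mathbb R^p$.

Both $M$ and $M_c$ factor through the inputs $z=(z_\alpha)$. Hence the matrix $M^+$ obtained by stacking them has rank at most $N=\sum_\alpha\mu_\alpha$. Call $z$ *silent* if $\eta$ vanishes at every leaf, that is, if all local estimates vanish.

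*2) Dimension count.* Assume $\dim Z_\alpha=\mu_\alpha$ for all $\alpha$. Let $W_\alpha$ consist of the values of $\eta_\alpha$ that inputs strictly below $\alpha$ can drive to zero at all leaves below $\alpha$. Then $W_\alpha=0$ at a leaf, and otherwise

$$W_\alpha=\bigcap_{\beta\text{ child of }\alpha}T_\beta^{-1}(W_\beta+Z_\beta).$$

Call $\alpha\neq o$ *blind* if $W_\alpha\cap Z_\alpha\ne0$. Suppose that no vertex is blind. Then $\operatorname{codim}(W_\beta+Z_\beta)=\operatorname{codim}W_\beta-\mu_\beta$ for $\beta\neq o$, and induction from the leaves gives

$$\operatorname{codim}W_\alpha\le\kappa(\alpha)+\mu_\alpha .$$

For $\alpha\ne o$, the left side is at least $\mu_\alpha$. At the root, every element of $W_o$ extends to a silent input. Consequently,

$$\kappa(\alpha)\ge0\ \ (\alpha\ne o),\qquad \operatorname{rank}M\le N+\kappa(o). \tag{9}$$

*3) Almost every model with a blind vertex is lossy.* Fix $\alpha\ne o$ and a sensor $j$ in a different branch of the root. Fix all parameters except those of sensor $j$. Put $K_s=Q_{s-1}^{-1}\Phi_{s-1}$, and exclude the null set where some $K_s^{-1}$ is skew-symmetric.

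The branch of $\alpha$ does not involve sensor $j$. So if $\alpha$ is blind, there is an input $z$ that is silent for all parameters of sensor $j$, is supported on $\alpha$ and its descendants, and has $z_\alpha\ne0$. Let $b_s$ be the sum of its entries at stamp $s$. Then $b_0=0$, and there is a last stamp $\ell\ge1$ with $b_\ell\ne0$.

Choose $h$ such that $h^TK_\ell^{-1}b_\ell\ne0$ and $h^TK_s^{-1}h\ne0$ for all $s$. Give sensor $j$ the information matrix $(H^j_s)^T(R^j_s)^{-1}H^j_s=thh^T$ at every stamp. The centralized estimate for input $z$ is the last block $X_d$ of the solution of the smoothing equations

$$D_0X_0=K_1^TX_1, \tag{10}$$

$$-K_sX_{s-1}+(D_s+thh^T)X_s-K_{s+1}^TX_{s+1}=b_s,\quad 1\le s\le d. \tag{11}$$

Here the term in $X_{d+1}$ is absent, the $D_s$ do not depend on $t$, and $D_0$ is positive definite.

Suppose that $X_d=0$ for all $t>0$. Solving (11) backward gives $X_\ell=\dots=X_d=0$ and $X_{\ell-1}=-K_\ell^{-1}b_\ell$. By the choice of $h$, each further step raises the degree in $t$ by exactly one and leaves a leading coefficient not orthogonal to $h$. Thus $X_0$ is a nonzero polynomial, while $X_1$ is zero or of lower degree. This contradicts (10).

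The centralized estimate for $z$ is therefore a nonzero rational function of the parameters of sensor $j$. The claim follows from (7) and Fubini's theorem, since the sets involved are semialgebraic.

*4) A model that witnesses the ranks.* Suppose that $\kappa(\alpha)\ge0$ for all $\alpha\ne o$. As in the usual representation of a matroid union, we assign the inputs to coordinates. Choose sets $I_\alpha\subseteq\{1,\dots,p\}$ of size $\mu_\alpha$ for $\alpha\ne o$. Define $O_\alpha=\{1,\dots,p\}$ at the leaves, and elsewhere $O_\alpha=\bigcup_\beta(O_\beta\setminus I_\beta)$, with the union over the children. We can arrange that

$$|O_\alpha|=\kappa(\alpha)+\mu_\alpha\ \text{ for all }\alpha,\qquad I_\alpha\subseteq O_\alpha\ \text{ for }\alpha\ne o .$$

Indeed, work upward and permute the coordinates separately in each child's subtree. The sets $O_\beta\setminus I_\beta$ have sizes $\kappa(\beta)$, so their union can be given size $\min\{p,\sum_\beta\kappa(\beta)\}$. For $\alpha\neq o$, there is room for $I_\alpha$ because $\kappa(\alpha)\ge0$.

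Take $\bar P$, $\Phi_s$ and $R^j_s$ to be identities and $Q_s=0$. The denominators of $M^+$ are nonzero at this boundary point. Let the measurement rows at $\alpha$ be the coordinate vectors $\mathbf e_a^T$, $a\in I_\alpha$, each used at least once. Then $T_\alpha=I$. A leaf's information vector is the sum of the inputs on its path, and the centralized information vector is the sum of all inputs.

By construction, $a\in O_\alpha$ exactly when some path from $\alpha$ down to a leaf has no input in coordinate $a$ strictly below $\alpha$. A silent input therefore makes $\eta_\alpha$ vanish on $O_\alpha$. Since $I_\alpha\subseteq O_\alpha$, equation (8) determines each $z_\alpha$ from $\eta_\pi$. A silent input is thus determined by $z_o$, which vanishes on $O_o$. Hence

$$\operatorname{rank}M\ge N-(p-|O_o|)=N+\kappa(o). \tag{12}$$

If $\kappa(o)<0$, pick $a\notin O_o$. Put $z_o=\mathbf e_a$, and put $z_\alpha=-\mathbf e_a$ at the first vertex with $a\in I_\alpha$ on each root-to-leaf path. Set all other inputs to zero. This input is silent. The root has at least two children, so the inputs have a nonzero sum. In this case,

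$$\operatorname{rank}M^+\ge N+\kappa(o)+1. \tag{13}$$

These lower bounds hold at one point, and hence almost everywhere.

*5) Conclusion.* If Algorithm 2 accepts, then $\kappa(o)=0$. By (12), $\operatorname{rank}M=\operatorname{rank}M^+=N$ almost everywhere, so the fusion is lossless.

Suppose that it rejects. Step 3 handles the models with a blind vertex. For the other models of Step 2, (9) forces $\kappa(o)<0$. Then (9) and (13) give $\operatorname{rank}M^+>\operatorname{rank}M$ outside a null set, so the fusion is lossy. ∎

### D. Maximum allowable delay and directed graphs

Under a *uniform delay* $d$, each sensor holds its own measurements and all measurements with stamps up to $k-d$.

**Theorem 4.** Under Assumption 1, let $k\ge d\ge1$, put $\mu_i=\min\{p,m_i\}$, and define

$$d^*=\left\lfloor\min\left\{\frac{p}{\max_i\mu_i},\ \frac{(n-1)p}{\sum_i\mu_i}\right\}\right\rfloor. \tag{14}$$

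For almost every model in the white class, the uniform delay $d$ is lossless if and only if $d\le d^*$. The same holds for almost every time-invariant white model $(P_0,\Phi,Q,H^i,R^i)$. For almost every $(H,R)$ in the correlated class, it holds with $m_i$ in place of $\mu_i$.

*Proof.* The buffer tree consists of $n$ chains of length $d$ below the root. Algorithm 2 accepts exactly when $p-d\mu_i\ge0$ for all $i$ and $\sum_i(p-d\mu_i)\ge p$. These conditions say that $d\le d^*$.

For time-invariant models, only Step 4 of the preceding proof needs a change, because the perturbation in Step 3 is constant in time. Let $\Phi$ be the cyclic shift of the coordinates. Give sensor $i$ the rows $\mathbf e_{a_i+jd}^T$, $0\le j<\mu_i$, with indices modulo $p$ and repeated if necessary. In the coordinates $\Phi^{-s}x_s$, the dynamics are the identity, and chain $i$ uses $d\mu_i$ distinct, cyclically consecutive coordinates. Choose the offsets $a_i$ so that the complementary arcs lie end to end. Their union has size $\min\{p,\sum_i(p-d\mu_i)\}$, as Step 4 requires.

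In the correlated class, $A=\mathcal V$ in Theorem 2. The left side of (6) is $d\sum m_i$, summed over the singleton parts. The inequalities therefore reduce to $dm_i\le p$ for all $i$ and $d\sum_im_i\le(n-1)p$. ∎

**Remark 4.** For $n\ge p$ scalar sensors, $d^*=p-1$. No tree pattern accepted by Algorithm 2 has a larger maximum delay. Indeed, some child $\beta=(1,C)$ of the root must have $\kappa(\beta)>0$, which forces $\sum_{j\in C}m_j<p$. Its subtree has at most $|C|$ leaves, and its values $\mu_\alpha$ sum to at least $d|C|$. Hence $0<\kappa(\beta)\le(p-d)|C|$.

**Remark 5.** Theorem 4 gives a design rule for directed graphs and time-varying delays. Suppose that every measurement reaches every sensor within $d\le d^*$ steps. Let each sensor omit from its reported estimate the other sensors' measurements at the last $d$ stamps. The pattern is then uniform, so the fusion is generically lossless for every realization of the delays.

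## V. Examples

### A. Twelve scalar sensors

The simulations of [11] use $p=3$ and twelve scalar sensors, for which $d^*=2$. For almost every white model of these dimensions, a delay of two steps on every link of a tree is lossless. Now remove the delay from one link. Its endpoints form a cluster with $\kappa=1$ at the last stamp and $\kappa=-1$ at the preceding stamp. By Theorem 3, the fusion becomes generically lossy.

### B. Loss caused by a faster link

Take $p=2$, $n\ge3$, a uniform delay of one step and common predicted covariance $I$. Sensor 1 measures the second coordinate, and the others measure the first. The noises are white with unit variance.

Let $\bar a$ be the predicted first coordinate and $\nu_i$ the innovations. The local estimates of that coordinate are $\hat a^1=\bar a$ and $\hat a^i=\bar a+\nu_i/2$ for $i\ge2$. The fusion recovers the centralized estimate

$$\hat a^c=\hat a^1+\frac2n\sum_{i\ge2}(\hat a^i-\hat a^1),$$

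whose error variance is $1/n$.

Now let sensors 1 and 2 communicate without delay, so that $\hat a^1=\hat a^2$. The errors in the second coordinate are independent of those in the first and cannot help. By symmetry, the optimal fusion averages $\hat a^2,\dots,\hat a^n$. Its error variance is

$$\frac14+\frac1{4(n-1)}=\frac n{4(n-1)}.$$

The variance has grown by the factor $n^2/(4(n-1))>n/4$, although no local estimate has become worse.

### C. Directed and undirected rings

Consider scalar sensors in the correlated class, a delay of one step per hop, and $k\ge n$. Then $A=\mathcal V$ in (6). The left side of (6) is at most the number of disputed measurements whose holders form a union of parts.

On a directed ring, the holder sets of one sensor's disputed measurements form a strictly increasing chain. At most $|\mathcal P|-1$ of them are unions of parts, so (6) holds when $p\ge n$. The partition into singletons requires $n(n-1)\le p(n-1)$. Fusion is thus generically lossless exactly when $p\ge n$.

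On an undirected ring with $n$ odd, the holder sets are the proper arcs of odd length, one for each pair of links. View each arc that is a union of parts as an edge joining its two boundary links. This gives a simple graph on $n$ vertices. The arcs of a spanning forest have indicator vectors that are independent modulo constants, so there are at most $|\mathcal P|-1$ of them. The graph therefore has at most $n(|\mathcal P|-1)/2$ edges. The partition into singletons attains this value in (6), so fusion is generically lossless exactly when $p\ge(n+1)/2$.

## VI. Conclusion

In two classes of linear Gaussian models, the generic losslessness of matrix-weighted fusion is decided by counting measurements. A partition formula covers every arrival pattern under correlated noise, and a tree recursion covers constant symmetric delays under white noise. The state dimension determines how much uniform delay is free. Unlike the local covariances, the fused covariance is not monotone in the delays.

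The criteria allow exceptional models of measure zero and do not bound the size of the fusion weights. Nonunit communication weights are not treated. A criterion for white noise with asymmetric or out-of-order arrivals remains open.
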